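# Minimax separation rates for identifying the nonlinear component of a partially linear model

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G08, 62G10, 62C20.

*Key words and phrases.* Partially linear model, component identification, separation rate, unknown design density.

**Abstract.** This article determines how weak the nonlinear regressors of a partially linear model may be if their index set is still to be recovered. The nonlinear component has at most $M$ arguments and need not be additive. The design density is unknown and is only bounded above and below. Samarov, Spokoiny and Vial obtained the squared separation $n^{-1}\log n$ for $M\le3$. Under their smoothness condition, we show that the minimax order is $n^{-1}$ for $2\le M\le5$ and $n^{-6/(M+1)+o(1)}$ for $M\ge6$.

This is one end of a general result. We let the constant in their condition grow like an arbitrary power of $n$, until the class contains all functions with a bounded Hessian, and we find the minimax exponent for every power and every $M\ge2$. The exponent has seven regimes. The lower bounds hold for Gaussian noise of known variance.

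## 1 Introduction

Suppose that $n$ independent observations obey

$$Y_i=f(X_i)+\varepsilon_i,\qquad f(x)=\theta^\top x+G(x_{\mathcal J}),\qquad X_i\in[0,1]^d. \tag{1.1}$$

The slopes $\theta$, the function $G$ and the set $\mathcal J$ are unknown, and $|\mathcal J|\le M$. The goal is to recover $\mathcal J$ with a prescribed error probability.

Samarov, Spokoiny and Vial (2005), henceforth SSV, measure the nonlinearity of the $m$th regressor by a sum $v_m^*$ of squared empirical Fourier coefficients of $\partial_mf$. Their Theorem 4.3 recovers $\mathcal J$ if $M\le3$ and $v_m^*\gtrsim n^{-1}\log n$ for all $m\in\mathcal J$. Their smoothness condition (Assumption 4) reads, up to the value of the constant,

$$|\partial_j\partial_mf|\le C_g\sqrt{v_j^*v_m^*}\qquad\text{for all }j,m. \tag{1.2}$$

This leaves open what happens for $M\ge4$ and whether the logarithm is needed. It also leaves open the role of $C_g$, which matters because (1.2) is restrictive for weak effects. For example, $x_1^2+\delta x_2^2$ satisfies (1.2) only if $C_g\gtrsim1/\delta$.

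We answer the three questions for a random design and fixed $d$. We use a scale of classes indexed by $\lambda\ge0$, in which $n^{2\lambda}$ plays the part of $C_g$. Formula (3.2) gives the minimax exponent for all $(M,\lambda)$. At the two ends of the scale, the squared separation rates are as follows.

| Class | Exact order | Exact exponent |
|---|---|---|
| Condition (1.2), fixed $C_g$ | $n^{-1}$ for $2\le M\le5$ | $n^{-6/(M+1)}$ for $M\ge6$ |
| Bounded Hessian only | $n^{-8/(M+8)}$ for $2\le M\le10$ | $n^{-12/(2M+7)}$ for $M\ge11$ |

Consistent selection of the nonlinear variables goes back to Chen and Chen (1991). The later methods of Zhang, Cheng and Liu (2011) and Huang, Wei and Ma (2012) assume additivity. Dalalyan, Juditsky and Spokoiny (2008) extended structural adaptation to index spaces of dimension four. Comminges and Dalalyan (2012, 2013) found separation rates for variable selection in white noise, and for testing hypotheses given by a quadratic functional under a known design. The rate $n^{-8/(M+8)}$ is the classical detection rate, see Ingster and Suslina (2003). We know of no earlier matching bounds for identification in (1.1) under an unknown design.

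Our tools owe much to work on variance estimation. Differences of close observations were used by Robins, Li, Tchetgen and van der Vaart (2008). Their correction by a local polynomial is due to Aronow and Lopatto (2026) and to Dobriban, Mukherjee, Robins and Wang (2026). Aronow and Lopatto also devised the lower bound scheme that we adapt: truncated cardinal polynomials, product representations, moment matching through a random design density, and reweighting of the Poisson likelihood. Their construction needs error laws that vary with the covariate. Here we treat a fixed Gaussian error law, signals that extend over many cells, and comparisons of non-nested models.

Section 2 describes the procedure and Section 3 states the main results. Section 4 returns to the setting of SSV, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2 The identification procedure

### 2.1 Preliminaries

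Fix $d\ge M\ge2$ and put $k=M-1$. Let $\|\cdot\|$ be the Lebesgue $L^2$ norm on $[0,1]^d$. For an index set $K$, let $\mathcal L_K$ be the space of functions $\theta^\top x+G(x_K)$, and let $E_K$ integrate out the coordinates outside $K$. With $e_m=\sqrt{12}(x_m-\frac12)$, the projection onto $\mathcal L_K$ is

$$P_Kf=E_Kf+\sum_{m\notin K}\langle f,e_m\rangle e_m .$$

These projections are diagonal in the tensor Legendre basis, and $P_KP_{K'}=P_{K\cap K'}$. So there is a smallest set $\mathcal J=\mathcal J(f)$ with $f\in\mathcal L_{\mathcal J}$. It consists of those $m$ for which

$$\Delta_m(f)=\operatorname{dist}\big(f,\mathcal L_{\{1,\dots,d\}\setminus\{m\}}\big)$$

is positive.

Fix $\Gamma\ge1$ and $\lambda\ge0$, and put $\Lambda=n^\lambda$. The class $\mathcal F_\lambda(\Delta)$ consists of the functions with Lipschitz gradient such that $|f|\le\Gamma$, $|\mathcal J(f)|\le M$, $\Delta_m(f)\ge\Delta$ for all $m\in\mathcal J(f)$, and

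$$|\partial_j\partial_mf|\le\Gamma b_jb_m\quad\text{a.e.},\qquad b_m=\min\{1,\Lambda\Delta_m(f)\}. \tag{2.1}$$

We compare candidate sets two at a time. If $K\ne\mathcal J$ and $|K|\le M$, then $Z=K\cap\mathcal J$ has at most $k$ elements, and

$$f=g+l+u,\qquad g=E_Zf,\qquad l=P_Zf-E_Zf,\qquad u=f-P_Zf=f-P_Kf. \tag{2.2}$$

Here $l$ is affine, $u$ depends only on $x_{\mathcal J}$, and $\|u\|\ge\Delta_m(f)$ for $m\notin Z$. The comparison must detect $u$ in the presence of the nuisance function $g$.

For a signal size $\rho\in(0,1]$ define

$$N=\min\{n,n^3\rho^k\},\qquad \Lambda_1=\max\Big\{1,\frac{\min(1,\Lambda\rho)}{\sqrt\rho}\Big\},\qquad \Lambda_2=\min\{\Lambda,\rho^{-1/2}\},$$

$$D=\Lambda_1\Lambda_2^k,\qquad I(\rho)=\frac{N^2\rho^4}{\Lambda_1\min\{\Lambda_2^k,N\}}. \tag{2.3}$$

Informally, $N$ contrasts of the data remove $g$ to accuracy $\rho$. The function $u$ has frequency at most $\Lambda_2$ along $Z$ and at most $\Lambda_1$ along the other coordinates, so it has at most $D$ degrees of freedom. Let $r_n$ be the solution of $I(r_n)=1$. It is unique and is a power of $n$ (Lemma 6.1).

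### 2.2 Local contrasts

We retain a Poisson$(n/2)$ number of observations. If this number exceeds $n$, which has probability at most $e^{-cn}$, we return the empty set. Each retained point receives an independent label, uniform on $[0,2)$. Write $[t]$ for the largest power of two not exceeding $t$, and put $\ell_0=[n^{-1/k}]$ and $n_0=\ell_0^{-k}\asymp n$.

Take sets $Z\subseteq K$ with $|Z|\le k$, and powers of two $h,H,\ell\le1$ with $\ell\ge\max(h,\ell_0)$. A *$(K;h,H)$-box* is a dyadic box with side $h$ along $Z$, side $H$ along $K\setminus Z$, and side one elsewhere. Let $v$ be its volume. A *coarse box* has side $\ell$ along $Z$ and side one elsewhere. A *cell* is the product of a $(K;h,H)$-box and a dyadic label interval in $[0,1)$, of such length that the cell has volume $v'=\min(v,1/n_0)$.

For each coarse box $B$, split $B\times[0,1)$ into $n_0\ell^{|Z|}$ unions of cells $\mathcal A_\beta$, each of volume $1/n_0$. Cut $[1,2)$ into the same number of equal intervals $\mathcal I_\beta$. Block $\beta$ is *active* if both of the following hold:

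- $\mathcal A_\beta$ contains exactly two points $X_i,X_j$, and they share a cell;
- $B\times\mathcal I_\beta$ contains exactly $|Z|+1$ points, the *anchors*, and their $Z$-coordinates span a simplex of volume at least $\ell^{|Z|}/(2|Z|!)$. The volume condition is void if $Z=\emptyset$.

For a response vector $y$, let $\Pi y$ be the affine function of $x_Z$ that interpolates $y$ at the anchors. Set

$$T_\beta(y)=c_\beta\{y_i-y_j-\Pi y(X_i)+\Pi y(X_j)\},$$

where $c_\beta>0$ gives the coefficient vector unit length. For inactive blocks $T_\beta=0$. A function is identified with its vector of values at the design points. Let $\widehat N$ be the number of active blocks and $N_*=n^2v'$.

### 2.3 Iterative procedure

The procedure has a small parameter $\eta\le1/4$ and a large parameter $A$. To compare distinct sets $K,K'$ of size at most $M$ at level $\rho$, put $Z=K\cap K'$. We define a residual variance $W_K(\rho)$, and $W_{K'}(\rho)$ in the same way. A ratio with zero denominator is set to zero.

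**Case A: $D(r_n)<N(r_n)$.** Both sets use the contrasts built on $(Z;h,1)$-boxes, with $\ell=\ell_0$ and $h=\min\{\ell,[\eta\rho/\ell]\}$. Let $V_K$ be spanned by the affine functions and the indicators of the $(K;[\eta/\Lambda_2],[\eta/\Lambda_1])$-boxes. Put

$$W_K=\frac1{\widehat N-D_K}\min_{\phi\in V_K}\sum_\beta T_\beta(Y-\phi)^2,$$

where $D_K$ is the rank of this regression.

**Case B: $D(r_n)\ge N(r_n)$.** The set $K$ uses the contrasts built on $(K;h,H)$-boxes, with $\ell=\max\{\ell_0,[\sqrt\rho]\}$, $h=[\eta\rho/\ell]$ and $H=[\eta/\Lambda_1]$. Put

$$W_K=\frac1{\widehat N}\min_{\phi\text{ affine},\ \|\phi\|\le\Gamma}\ \sum_\beta T_\beta(Y-\phi)^2 .$$

The comparison runs through decreasing levels, as the iteration of SSV does.

1. Set $\rho=1$.
2. If $|W_K(\rho)-W_{K'}(\rho)|>\eta\rho^2$, stop. The set with the smaller value wins.
3. Halve $\rho$. If $\rho\ge Ar_n$, return to Step 2. Otherwise the set with fewer elements wins, and neither wins if the sizes agree.

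The estimate $\widehat{\mathcal J}$ is the set that wins all its comparisons, or $\emptyset$ if there is none.

## 3 Accuracy of identification

### 3.1 Assumptions

**Assumption 1. (Design)** The pairs $(X_i,Y_i)$ are i.i.d., and $X_i$ has a density $p$ with $p_-\le p\le p_+$, where $0<p_-<1<p_+$ are fixed.

**Assumption 2. (Errors)** $\boldsymbol E(\varepsilon_i\mid X_i)=0$, $\boldsymbol E(\varepsilon_i^2\mid X_i)=\sigma^2$ and $\boldsymbol E(\varepsilon_i^4\mid X_i)\le C_4$.

The procedure uses neither $p$ nor $\sigma$.

### 3.2 The separation rate

Put

$$\begin{aligned}
\gamma_1&=\max\Big\{\frac{2-(M-1)\lambda}4,\ \frac{4-2\lambda}{M+6},\ \frac4{M+8}\Big\},\\
\gamma_2&=\max\Big\{\frac{6-(M-1)\lambda}{2M+2},\ \min\Big(\frac3{M+3},\frac{6-2\lambda}{2M+5}\Big),\ \frac6{2M+7}\Big\}.
\end{aligned} \tag{3.1}$$

We call $(M,\lambda)$ *regular* if $\gamma_1\le2/(M-1)$. Solving $I(r_n)=1$ gives

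$$r_n=n^{-\gamma},\qquad \gamma=\begin{cases}\gamma_1&\text{if }(M,\lambda)\text{ is regular},\\ \gamma_2&\text{otherwise}.\end{cases} \tag{3.2}$$

**Theorem 3.1.** *Under Assumptions 1 and 2 there are $\eta$, $C$ and $n_1$, depending only on $d,M,\lambda,\Gamma,p_\pm,C_4$, such that for $n\ge n_1$ and $1\le A\le1/r_n$,*

$$\sup_{f\in\mathcal F_\lambda(\Gamma Ar_n)}\boldsymbol P\big(\widehat{\mathcal J}\ne\mathcal J(f)\big)\le CA^{-2}.$$

Thus every prescribed error level is reached at separation $O(r_n)$. The next result shows that the exponent cannot be improved.

**Theorem 3.2.** *Let $d\ge M+1$, and let $\Gamma$ exceed a constant depending on $d$. Let the errors be $\mathcal N(0,\sigma^2)$ and independent of the design, with known $\sigma>0$. Suppose that either*

*(i) $(M,\lambda)$ is regular and $\Delta_n=o(r_n)$, or*

*(ii) $\Delta_n=r_nn^{-\epsilon}$ for some $\epsilon>0$.*

*Then*

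$$\liminf_{n\to\infty}\ \inf_{\widetilde{\mathcal J}}\ \sup_{p,\ f\in\mathcal F_\lambda(\Delta_n)}\boldsymbol P\big(\widetilde{\mathcal J}\ne\mathcal J(f)\big)\ge\frac12 .$$

*The infimum is over all estimators, and $p$ ranges over the densities of Assumption 1. In case (i) the uniform density suffices.*

**Remark 3.1.** If $\lambda\ge1/2$, then $\Lambda r_n\ge1$. For separations above $r_n$, condition (2.1) then only bounds the Hessian. This gives the second row of the table in Section 1.

**Remark 3.2.** The bound $|f|\le\Gamma$ is not a real restriction on the slopes. A function with bounded Hessian is an affine function plus a bounded one. Least squares on half of the sample finds the affine part up to a bounded error, with probability tending to one. Subtracting the fit changes neither the $\Delta_m$ nor the Hessian.

## 4 Inference under the condition of SSV

For each $m$, let $\psi_{1m},\psi_{2m},\dots$ be finitely many functions of $x_m$ that are centred and orthonormal for the empirical design measure. SSV define

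$$v_m^*=\sum_j\Big(\frac1n\sum_{i=1}^n\partial_mf(X_i)\,\psi_{jm}(X_{i,m})\Big)^2 .$$

Let $\mathcal E(t)$ be the event that (1.2) holds and that $t\le v_m^*\le C_g$ for all $m\in\mathcal J(f)$. Put

$$t_n=n^{-\min\{1,\,6/(M+1)\}}.$$

The suprema below are over the densities of Assumption 1 and the functions with Lipschitz gradient, $|f|\le C_g$ and $|\mathcal J(f)|\le M$.

**Theorem 4.1.** *(i) Under Assumptions 1 and 2, for every $\alpha>0$ there is $C$ such that the procedure with $\lambda=0$ and suitable constants satisfies, for large $n$,*

$$\sup\boldsymbol P\big(\widehat{\mathcal J}\ne\mathcal J(f),\ \mathcal E(Ct_n)\big)\le\alpha .$$

*(ii) Let $d$ and the errors be as in Theorem 3.2, and let $C_g$ be large enough. Let $\psi_{1m}$ be the standardized coordinate $x_m$, as SSV recommend. If $t=o(1/n)$, or $t=t_nn^{-\epsilon}$ with $\epsilon>0$, then*

$$\liminf_{n\to\infty}\ \inf_{\widetilde{\mathcal J}}\ \sup\boldsymbol P\big(\widetilde{\mathcal J}\ne\mathcal J(f),\ \mathcal E(t)\big)\ge\frac12 .$$

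So the logarithm can be removed, and the restriction $M\le3$ can be relaxed to $M\le5$. For $M\ge6$ no method attains the threshold $n^{-1}\log n$.

## 5 Conclusion and outlook

We have found the minimax exponent of component identification for every nonlinear dimension $M\ge2$, along a scale that joins the class of SSV to the full class with bounded Hessian. Several questions remain.

*Factors of order $n^{o(1)}$.* In the regular case the bounds match up to constants. Otherwise only the exponent is determined.

*Other designs.* SSV also allow deterministic designs. Our results concern i.i.d. designs with fixed $d$, and outside the regular case they rely on the close pairs that random sampling produces.

*Calibration.* The procedure takes $M$, $\lambda$ and bounds on the model constants as inputs. We have not studied adaptation to $\lambda$, calibration by resampling as in SSV, or numerical performance.

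## 6 Appendix

Throughout, $n$ is large. In Sections 6.1–6.3 the constants $c,C$ do not depend on $\eta$, whereas $c_\eta,C_\eta$ may.

### 6.1 One step of the comparison

**Proposition 6.1.** *Let $f\in\mathcal F_\lambda(0)$, $K\ne\mathcal J$ and $|K|\le M$, and let $u$ be as in (2.2). If $r_n\le\rho\le1$ and $\|u\|\le\Gamma\rho$, then with probability at least $1-C_\eta(r_n/\rho)^2$,*

$$W_K(\rho)-W_{\mathcal J}(\rho)\ge c\|u\|^2-C\eta^2\rho^2 .$$

The proof uses three lemmas.

**Lemma 6.1.** *The ratio $I(\rho)/\rho^4$ is nondecreasing, and (3.2) holds. For $r_n\le\rho\le1$ we have*

- *in Case A, $D/N\le n^{-c}$, $D/N^2\le r_n^4$ and $N\ge r_n^{-2}$;*
- *in Case B, $N_B:=\min\{n,\ n^2\rho^{k/2}/\Lambda_1,\ n^3\rho^k/\Lambda_1\}\ge r_n^{-4}$.*

*Proof.* For $\rho<1$ there are two possibilities. If $\Lambda^2\rho\le1$, then $\Lambda_1=1$ and $\Lambda_2=\Lambda$. Otherwise $\Lambda_1>1$ and $\Lambda_2=\rho^{-1/2}$. Hence $1\le\Lambda_1\le\Lambda_2$ and

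$$D=\min\{\Lambda^k,\ \Lambda\rho^{-(k-1)/2},\ \rho^{-(k+1)/2}\},$$

$$\frac{I(\rho)}{\rho^4}=\begin{cases}n^2/D,&\rho\ge n^{-2/k},\\ \max\{N^2/\Lambda^k,\ N/\Lambda_1\}\ \text{ with }N=n^3\rho^k,&\rho\le n^{-2/k}.\end{cases} \tag{6.1}$$

Both $D$ and $\Lambda_1/\sqrt\rho$ are nonincreasing. Therefore $I/\rho^4$ and $N_B$ are nondecreasing. Solving $I=1$ in the two lines of (6.1) gives $\gamma_1$ and $\gamma_2$.

By monotonicity it remains to consider $\rho=r_n$, where all quantities are powers of $n$. In Case A we have $r_n^{-4}=N^2/D$ and $1\le D<N$, which gives the claims.

In Case B with $r_n\ge n^{-2/k}$, we have $D=\Lambda_1\rho^{-k/2}$. This is clear if $\Lambda_1>1$, and otherwise it follows from $n\le D\le\rho^{-k/2}\le n$. Hence $N_B=n^2/D=r_n^{-4}$. In Case B with $r_n<n^{-2/k}$, both possibilities give $\Lambda_2^k\ge N$. Hence $N_B=N/\Lambda_1=r_n^{-4}$. □

**Lemma 6.2.** *In the setting of Proposition 6.1, let $\bar u$ be obtained by averaging $u$ over the $(\mathcal J;h,H)$-boxes, where $h\le2\eta/\Lambda_2$ and $H\le\eta/\Lambda_1$. Then $\|u-\bar u\|\le C\eta\rho$.*

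*Proof.* We have $|\partial_j^2u|\le2\Gamma b_j^2$. Apply along $x_j$ the one-dimensional inequality $\|\phi'\|\le C(t^{-1}\|\phi\|+t\|\phi''\|)$, valid for $0<t\le1$, with $t=\min(1,\sqrt\rho/b_j)$. It gives

$$\|\partial_ju\|\le C(\rho+b_j\sqrt\rho).$$

For $j\notin Z$ we have $\Delta_j\le\Gamma\rho$, so $b_j\le\Gamma\min(1,\Lambda\rho)$ and $\|\partial_ju\|\le C\rho\Lambda_1$. For $j\in Z$ we get $\|\partial_ju\|\le C\sqrt\rho$, and also

$$|\partial_ju|=|\partial_jf-E_Z\partial_jf|\le\sum_{m\notin Z}\|\partial_m\partial_jf\|_\infty\le C\Lambda\rho .$$

Thus $\|\partial_ju\|\le C\rho\Lambda_2$ for $j\in Z$. Since $u$ depends only on $x_{\mathcal J}$, the Poincaré inequality on each box completes the proof. □

**Lemma 6.3.** *For the contrasts of Section 2.2 the following hold.*

*(i) The blocks are independent, and $cN_*\le\boldsymbol E\widehat N\le CN_*$.*

*(ii) If $g$ is a function of $x_Z$ with second derivatives bounded by $\Gamma$, then $|T_\beta(g)|\le Ch\ell$. A function of $x_Z$ that is affine on every coarse box has zero contrasts.*

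*(iii) For bounded $F$, with average $\bar F$ over the $(K;h,H)$-boxes,*

$$cN_*\|F-E_KF\|^2\le\boldsymbol E\sum_\beta T_\beta(F)^2\le CN_*\big\{\|F-\bar F\|^2+(h/\ell)^2\|F\|^2\big\}.$$

*Proof.* The labelled points form a Poisson process with intensity of order $n$. The regions $\mathcal A_\beta$ and $B\times\mathcal I_\beta$ are disjoint and have volume $1/n_0$. So an admissible pair occurs with density of order $n^2$ on the union of the squares of the cells in $\mathcal A_\beta$. Independently, admissible anchors occur with probability of order one, and each has density at most $C\ell^{-|Z|}$ on $B$. Each of the $n_0$ blocks is therefore active with probability of order $nv'$. This proves (i).

The simplex condition gives

$$|\Pi y(X_i)-\Pi y(X_j)|\le C(h/\ell)\max_{\text{anchors}}|y|. \tag{6.2}$$

In particular $c\le c_\beta\le1$. Affine functions of $x_Z$ are reproduced by $\Pi$. After a tangent plane is subtracted, $g$ is $O(\ell^2)$ on $B$ and its gradient is $O(\ell)$. Together with (6.2), this proves (ii).

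For the lower bound in (iii), condition on the anchors and put $F'=F-\Pi F$. On a cell $S$,

$$\iint_{S\times S}\{F'(x)-F'(x')\}^2=2v'\min_t\int_S(F'-t)^2\ge2v'\int_S(F-E_KF)^2,$$

because $\Pi F+t$ is a function of $x_K$ and $S$ does not restrict the other design coordinates. Summing over cells gives the bound.

For the upper bound, the same identity for $F$ handles the term $F(X_i)-F(X_j)$. By (6.2), the anchors of one block contribute at most $C(h/\ell)^2nv'\ell^{-|Z|}\int_BF^2$, and each $B$ has $n_0\ell^{|Z|}$ blocks. □

### 6.2 Proof of Proposition 6.1

Call an event negligible if its probability is at most $C_\eta(r_n/\rho)^2$. In Case A, $N_*\ge c\min(n,n^2h^k)\ge c_\eta N$. In Case B,

$$h\le2\eta\sqrt\rho\le\min\{4\eta\ell,\ 2\eta/\Lambda_2,\ 4H\}.$$

Hence $v\ge ch^kH$ and $N_*\ge c_\eta N_B$ for both candidate sets. In both cases $h\ell\le\eta\rho$. By Lemmas 6.1 and 6.3(i) and Chebyshev's inequality, $cN_*\le\widehat N\le CN_*$ outside a negligible event.

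**Case B.** For either candidate set, the sum over active blocks

$$Q(\phi)=\sum_\beta\{T_\beta(Y-\phi)^2-\sigma^2\}$$

has mean $\boldsymbol E\sum_\beta T_\beta(f-\phi)^2$. It is a quadratic polynomial in the affine function $\phi$. Each of its coefficients is a sum over independent blocks and has variance at most $CN_*$. Therefore

$$\sup_{\|\phi\|\le\Gamma}|Q(\phi)-\boldsymbol EQ(\phi)|\le\eta^2\rho^2N_*$$

outside an event of probability $C/(\eta^4\rho^4N_*)$, which is negligible.

For the set $K$, Lemma 6.3(iii) gives $\boldsymbol EQ(\phi)\ge cN_*\operatorname{dist}^2(f,\mathcal L_K)=cN_*\|u\|^2$ for every $\phi$. For the set $\mathcal J$, take $\phi=l$, which has $\|l\|\le\Gamma$. Lemmas 6.2 and 6.3 give

$$\boldsymbol EQ(l)\le CN_*\{h^2\ell^2+\eta^2\rho^2+(h/\ell)^2\|u\|^2\}\le CN_*\eta^2\rho^2 .$$

Thus $W_K-\sigma^2\ge c\|u\|^2-C\eta^2\rho^2$ and $W_{\mathcal J}-\sigma^2\le C\eta^2\rho^2$, as required.

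**Case A.** Put $V=V_K+V_{\mathcal J}$. We first show that

$$\dim V\le C_\eta D,\qquad\|F\|_\infty^2\le C_\eta D\|F\|^2\quad(F\in V). \tag{6.3}$$

Let $U_m$ be the space of mean-zero functions of $x_m$ that are affine on each interval of the partition used for that coordinate. The partition is trivial if $m\notin K\cup\mathcal J$. The squares of an orthonormal basis of $U_m$ sum to at most four times the number of intervals. The space $V$ lies in the orthogonal sum of the products $\bigotimes_{m\in S}U_m$ with $S\subseteq K$, $S\subseteq\mathcal J$ or $|S|=1$. Since $|Z|\le k$ and $\Lambda_1\le\Lambda_2$, (6.3) follows.

Since $\Lambda_2^k\le n^{1-c}$, we have $\ell_0\le[\eta/\Lambda_2]$. So for $F\in V$ the function $E_ZF$ belongs to $V$ and has zero contrasts.

We use the matrix Chernoff inequality (Tropp, 2012). Suppose independent positive semidefinite $q\times q$ matrices have norm at most $L$, and their expected sum has smallest eigenvalue $\mu$. Then their sum has smallest eigenvalue at least $\mu/2$, except with probability $qe^{-\mu/(8L)}$.

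Apply this to the forms $T_\beta(F)^2$ on $\{F\in V:E_ZF=0\}$. By (6.3) and Lemma 6.3(iii), the exceptional probability is at most $C_\eta De^{-c_\eta N/D}$, which is negligible. Hence

$$\sum_\beta T_\beta(F)^2\ge cN_*\|F-E_ZF\|^2\qquad\text{for all }F\in V. \tag{6.4}$$

Let $\bar u\in V_{\mathcal J}$ be the box average of $u$. The variables $T_\beta(g+u-\bar u)^2$ are independent and bounded. By Lemmas 6.2 and 6.3, their sum has mean, and hence variance, at most $CN_*\eta^2\rho^2$. So outside a negligible event

$$\sum_\beta T_\beta(g+u-\bar u)^2\le CN_*\eta^2\rho^2. \tag{6.5}$$

Let $q_K$ and $q_{\mathcal J}$ be the two statistics computed with $f$ in place of $Y$. The choice $\phi=l+\bar u$ gives $q_{\mathcal J}\le C\eta^2\rho^2$. For $\phi\in V_K$, the function $F=l+\bar u-\phi\in V$ satisfies

$$\|F-E_ZF\|\ge\operatorname{dist}(\bar u,\mathcal L_K)\ge\|u\|-C\eta\rho .$$

So (6.4) and (6.5) give $q_K\ge c\|u\|^2-C\eta^2\rho^2$.

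It remains to add the noise. Condition on the design and write the vector of active contrasts of $Y$ as $\mu+\zeta$. The coordinates of $\zeta$ are independent and centred, with variance $\sigma^2$ and bounded fourth moments. Let $S_K$ be the residual projection divided by its rank $\widehat N-D_K$. Then

$$W_K-|\zeta|^2/\widehat N=q_K+2\mu^\top S_K\zeta+\zeta^\top(S_K-\mathrm{Id}/\widehat N)\zeta .$$

The last term is centred, and its variance is at most

$$C\|S_K-\mathrm{Id}/\widehat N\|_F^2=C\Big(\frac1{\widehat N-D_K}-\frac1{\widehat N}\Big)\le C_\eta r_n^4 .$$

The middle term is centred with variance at most $Cq_K/\widehat N\le C_\eta q_Kr_n^2$. Outside a negligible event, these two terms together are at most $q_K/2+2\eta^2\rho^2$ in absolute value. The same holds for $\mathcal J$, with the same vector $\zeta$. Subtracting the two expansions proves the proposition. □

### 6.3 Proof of Theorem 3.1

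With $c,C$ from Proposition 6.1, choose $\eta$ so that $C\eta\le1$ and $\eta<c/8$. Apply the proposition to every $K\ne\mathcal J$ and every dyadic $\rho\in[Ar_n,1]$ with $\|u\|\le\Gamma\rho$. The exceptional probabilities sum to at most $C_\eta A^{-2}$, and this bound also absorbs the term $e^{-cn}$ of Section 2.2. On the complement, $W_K-W_{\mathcal J}\ge-\eta\rho^2$ at all these levels, so $K$ wins at none of them.

If $K\supset\mathcal J$, then $u=0$ and all levels are covered. So $\mathcal J$ wins in Step 2 or in Step 3.

Otherwise $\Gamma Ar_n\le\|u\|\le\Gamma$, and some level satisfies $\Gamma\rho/2<\|u\|\le\Gamma\rho$. This level and all earlier ones are covered. At this level $W_K-W_{\mathcal J}\ge(c/4-\eta)\rho^2>\eta\rho^2$. So $\mathcal J$ wins there, unless it has already won. □

### 6.4 Priors that follow the design

We now prepare the lower bound, following the scheme of Aronow and Lopatto (2026). The aim is a prior under which the nuisance function behaves as if it had been chosen after the design was seen.

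For a function of $r$ points, let $\|F\|_*$ be the infimum of $\sum_j|c_j|$ over all countable representations

$$F(x_1,\dots,x_r)=\sum_jc_j\prod_{i=1}^r\phi_{ji}(x_i),\qquad|\phi_{ji}|\le1 .$$

This norm is submultiplicative. Complex factors are allowed. For real $F$, passing to real factors costs at most a factor $2^r$.

Fix $R\in\mathbb N$ and $\vartheta\in(0,1)$. Let $\mathcal Q$ be the set of real measurable functions $q$ on a given space with $|q-1|\le\vartheta$. Measures on $\mathcal Q$ will be countably supported. Put $m_r[\nu]=\int\prod_{i\le r}q(x_i)\,\nu(dq)$.

**Lemma 6.4.** *For $0\le r\le R$, let $F_r$ be a symmetric function of $r$ points with values in $\mathbb R^L$. Suppose that its components have $*$-norm at most $\delta$. Then there are a probability measure $\nu=\nu_0$ on $\mathcal Q$ and signed measures $\nu_\alpha$, indexed by multi-indices $\alpha\in\mathbb N_0^L$, such that*

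$$|\nu_\alpha|\le(C\delta)^{|\alpha|}\nu,\qquad m_r[\nu_\alpha]=F_r^\alpha\,m_r[\nu]\quad(r\le R).$$

*Here $C$ depends only on $R,L,\vartheta$.*

*Proof.* We first show that any real symmetric functions $G_0,\dots,G_R$ are the moments of a signed measure of total variation at most $C\max_r\|G_r\|_*$. By linearity we may assume that one $G_r$ is the symmetrization of $\phi_1\otimes\dots\otimes\phi_r$, with real $|\phi_i|\le1$, and that the others vanish.

Fix a small $\vartheta'>0$ and $R+1$ distinct numbers $t$ close to one. Choose weights $a_t$ with $\sum_ta_tt^j=\mathbf 1\{j=r\}$ for $0\le j\le R$. For $s\in\{\pm1\}^r$, give the function $t(1+\vartheta'\sum_is_i\phi_i)\in\mathcal Q$ the mass

$$\frac{a_t\,s_1\cdots s_r}{r!\,(2\vartheta')^r}.$$

The sum over $t$ removes all moments of order different from $r$. In the moment of order $r$, the sum over $s$ retains exactly the terms that contain each $\phi_i$ once. This gives $G_r$.

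Consequently, for each $j\le L$ and $q\in\mathcal Q$ there is a signed measure with moments $F_{r,j}\,q^{\otimes r}$, $r\le R$, and total variation at most $C\delta$. Using it as the image of the point mass at $q$ defines a linear operator $\mathcal T_j$ with $m_r[\mathcal T_j\mu]=F_{r,j}\,m_r[\mu]$.

Let $\overline{\mathcal T}$ be the positive operator whose kernel is the sum of the absolute values of these kernels. Its norm is at most $C_1\delta/2$ for some $C_1$. Take any point mass $\mu_0$, and let $\nu$ be the normalization of

$$\sum_{i\ge0}(C_1\delta)^{-i}\,\overline{\mathcal T}^{\,i}\mu_0 .$$

Then $\overline{\mathcal T}\nu\le C_1\delta\nu$. The measures $\nu_\alpha=\mathcal T_1^{\alpha_1}\cdots\mathcal T_L^{\alpha_L}\nu$ have the required properties. □

From now on $z=(x_1,\dots,x_k)$. Fix a nonnegative $\chi\in C_c^\infty((0,1)^k)$ whose translates by $(\frac12\mathbb Z)^k$ sum to one. For a cube $B$, let $\chi_B$ be $\chi$ rescaled to $B$. For a small $\tau>0$ put

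$$\ell=1/\lceil n^{(1+\tau)/k}\rceil,\qquad R=\lceil2/\tau\rceil,\qquad a_0=\ell^2/\log^2n .$$

Let $\mathcal B$ consist of the cubes $\ell(j+[0,1)^k)$, $j\in(\frac12\mathbb Z)^k$, that meet $(0,1)^k$. Let $\Phi_B$ be the vector of monomials of degree at most $R$ in the rescaled coordinates of $B$. Define

$$g_\xi(z)=a_0\sum_{B\in\mathcal B}\chi_B(z)\,\xi_B^\top\Phi_B(z).$$

If all $|\xi_B|\le\log n$, then $g_\xi$ has $C^2$ norm $o(1)$.

For a finite design $\mathbf X$, let $\mathbf X_B$ consist of its points with $z\in B$. Call $\mathbf X$ *uncrowded* if $|\mathbf X_B|\le R$ for all $B$. Let $p_0$ be a fixed density uniformly close to one. We take $p_0=1$ except in Section 6.6.

**Proposition 6.2.** *For each $B$, let the vector $\mu_B(\mathbf X_B)$ and the symmetric matrix $\Sigma_B(\mathbf X_B)$ be symmetric functions of the points. Suppose that for each number $r\le R$ of points their entries have $*$-norm at most $n^{-\tau/2}$. Then there is a law $\mathbb D$ on uncrowded designs with the following properties.*

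*(i) $\mathbb D$ is at most twice a mixture of Poisson laws with intensities bounded by $Cn$.*

*(ii) For each $s\in\{-1,0,1\}^{\mathcal B}$ there is a prior on pairs $(p,\xi)$ with $(1-\vartheta)^{2^k}\le p/p_0\le(1+\vartheta)^{2^k}$ and $|\xi_B|\le\log n$, for which the following holds. If $\mathbf X$ is Poisson with intensity $2np$, then the law of $(\mathbf X,\xi)$ is within total variation $o(1)$, uniformly in $s$, of the ideal law*

$$\mathbf X\sim\mathbb D,\qquad\xi_B\mid\mathbf X\sim\mathcal N(s_B\mu_B,\ \mathrm{Id}+s_B\Sigma_B)\ \text{ independently over }B.$$

*Proof.* On each slab $\{x:z\in B\}$, apply Lemma 6.4 to the entries of $(\mu_B,\Sigma_B)$. This gives measures $\nu_B$ and $\nu_{B,\alpha}$.

Let $\sum_\alpha G_\alpha(\xi)y^\alpha$ be the Taylor series of $d\mathcal N(\mu,\mathrm{Id}+\Sigma)/d\mathcal N(0,\mathrm{Id})$ at the point $\xi$, in the entries $y$ of $(\mu,\Sigma)$. For $|\xi|\le\log n$, this function of $y$ is holomorphic and bounded by a constant on a polydisc of radius $c/\log^2n$. Hence $G_0=1$ and $|G_\alpha(\xi)|\le C(C\log^2n)^{|\alpha|}$. It follows that

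$$\nu_B^{\xi_B}=\sum_\alpha G_\alpha(\xi_B)\,s_B^{|\alpha|}\,\nu_{B,\alpha}$$

is a positive measure lying between $\nu_B/2$ and $2\nu_B$.

Extend each $q_B$ by one outside its slab and put $p=p_0\prod_Bq_B$. Take the prior proportional to

$$e^{2n\int p}\prod_B\nu_B^{\xi_B}(dq_B)\,\mathbf 1\{|\xi_B|\le\log n\}\,\mathcal N(0,\mathrm{Id})(d\xi_B).$$

The first factor cancels the exponential in the Poisson likelihood. Relative to the Poisson law with intensity $2np_0$, the law of $(\mathbf X,\xi)$ on uncrowded designs is therefore proportional to

$$\prod_Bm_{|\mathbf X_B|}[\nu_B](\mathbf X_B)\ \mathbf 1\{|\xi_B|\le\log n\}\ \mathcal N(s_B\mu_B,\mathrm{Id}+s_B\Sigma_B)(d\xi_B).$$

Let $\mathbb D$ have density proportional to $\prod_Bm_{|\mathbf X_B|}[\nu_B](\mathbf X_B)$ on uncrowded designs. Then the actual law, conditioned on an uncrowded design, equals the ideal law conditioned on $\max_B|\xi_B|\le\log n$.

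The first condition fails with probability at most $Cn^{1+\tau}n^{-\tau(R+1)}=o(1)$, since $p$ is bounded. The second fails with probability at most $Cn^{1+\tau}e^{-c\log^2n}=o(1)$. This proves (ii). For $s=0$, the law $\mathbb D$ is exactly the law of $\mathbf X$ given that it is uncrowded. This proves (i). □

**Lemma 6.5.** *Let $t_*\ge1$ be an integer. For $r\le R$ points $z_1,\dots,z_r\in B$ there are vectors $c_i$ and weights $w_i\in[0,1]$, permuted along with the points, such that*

$$c_i^\top\Phi_B(z_j)=w_i\mathbf 1\{i=j\},$$

*and the entries of $c_i$ have $*$-norm at most $Ct_*^R2^{t_*}$. If $r=1$, then $w_1=1$. In general the average of $1-w_i$ over $B^r$ is at most $Ct_*^R2^{-kt_*}$.*

*Proof.* Rescale $B$ to the unit cube. Take a nonnegative $\varphi\in C_c^\infty(\mathbb R^k\setminus\{0\})$ with $\sum_{t\ge0}\varphi(2^tv)=1$ for $0<|v|\le\sqrt k$. Put $\Psi_t(v)=\varphi(2^tv)v/|v|^2=2^t\Psi_0(2^tv)$. On a fixed large torus, the Fourier coefficients of $\Psi_t$ are bounded by $C2^{t-kt}(1+2^{-t}|j|)^{-k-1}$, $j\in\mathbb Z^k$. Hence the components of $\Psi_t(z_i-z_j)$ have $*$-norm at most $C2^t$.

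Let $c_i$ be the coefficient vector of the polynomial

$$z\mapsto\sum_{\sum_jt_j\le t_*}\ \prod_{j\ne i}\big\langle z-z_j,\Psi_{t_j}(z_i-z_j)\big\rangle ,$$

where the sum is over nonnegative integers $(t_j)_{j\ne i}$. The norm bound follows by submultiplicativity. The polynomial vanishes at $z_j$ for $j\ne i$. At $z_i$ it equals

$$w_i=\sum_{\sum_jt_j\le t_*}\prod_{j\ne i}\varphi\big(2^{t_j}(z_i-z_j)\big).$$

For distinct points, $1-w_i$ is the same sum taken over $\sum_jt_j>t_*$. Each term has integral at most $C2^{-k\sum_jt_j}$, which gives the last claim. □

### 6.5 Proof of Theorem 3.2

It suffices to find two priors that are asymptotically supported on the model, have different sets $\mathcal J$, and give laws of the data at total variation distance $o(1)$.

We shall choose an amplitude $a\to0$ with $\Delta_n=o(a)$. The quantities $N,\Lambda_1,\Lambda_2,D$ are now evaluated at $\rho=a$, and $b=\min(1,\Lambda a)$. All regression functions have the form $f=f_0+g+u$, where $f_0=\sum_{j\le k}x_j^2$ and $g=g(z)$ has $C^2$ norm $o(1)$.

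The signal $u$ is either zero or a function of $(z,x_m)$ with $m\in\{M,M+1\}$. In the second case it will satisfy, with probability tending to one, $\|u\|_\infty=o(1)$ and

$$\Delta_m(u)\ge ca,\qquad|\partial_j\partial_{j'}u|\le C,\qquad|\partial_j\partial_mu|\le Cb,\qquad|\partial_m^2u|\le Cb^2\qquad(j,j'\le k), \tag{6.6}$$

with constants depending only on $d$. Then $\Delta_j(f)\ge c$ for $j\le k$, and $b_m\ge cb$. So for large $\Gamma$ we have $f\in\mathcal F_\lambda(\Delta_n)$ and $\mathcal J(f)=\{1,\dots,k,m\}$. If $u=0$, then $f$ is also in the class and $\mathcal J(f)=\{1,\dots,k\}$.

**Two kinds of signals.** If $\Lambda^2a\le1$, partition $[0,1]^k$ into cubes $Q$ of side $1/\Lambda'$, where $\Lambda'=\lceil\min(\Lambda,n^{1/k})\rceil$. With independent uniform signs $s_Q$, put

$$u=a\big(x_M-\tfrac12\big)\sum_Qs_Q\chi_Q(z). \tag{6.7}$$

This satisfies (6.6), because $12\Delta_M(u)^2\ge a^2\{\int\chi^2-(\int\chi)^2\}$, $a\Lambda'^2\le4$ and $a\Lambda'\le2b$.

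Given the design and weights $\omega_i\in[0,1]$, compare the law of $(\omega_iu(X_i)+\varepsilon_i)_i$ with that of $(\varepsilon_i)_i$. The second moment of the likelihood ratio is $\prod_Q\cosh\{\sigma^{-2}\sum_{z_i\in Q}\omega_i^2u(X_i)^2\}$. So the Kullback–Leibler divergence is at most

$$Ca^4\sum_Q\Big(\sum_{z_i\in Q}\omega_i\Big)^2. \tag{6.8}$$

If $\Lambda_1\to\infty$, then $\Lambda_2=a^{-1/2}$ and $\Lambda_1=b/\sqrt a$. In this case we use, for a partition into equal cubes,

$$u=a\sum_Q\chi_Q(z)\,\zeta_Q(x_m). \tag{6.9}$$

The $\zeta_Q$ will be i.i.d. random functions whose $L^2[0,1]$ distance from the affine functions tends in probability to a positive constant. By Markov's inequality, at least half of these distances exceed a fixed $c>0$ with probability tending to one. Fixing the coordinates other than $x_m$ then shows that $\Delta_m(u)\ge ca$.

**The regular case.** Here (ii) follows from (i). Take $a=\max\{\sqrt{\Delta_nr_n},\,r_n/\log n\}=o(r_n)$, $g=0$ and design density $p_0$.

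If $\Lambda^2r_n\le1$, compare (6.7) with $u=0$. Here $D(r_n)=\Lambda^k\le n$. The expectation of (6.8) with $\omega_i=1$ is at most $Ca^4(n^2/\Lambda^k+n)\le C(a/r_n)^4\to0$.

If $\Lambda^2r_n>1$, then $\Lambda_1\to\infty$. Use (6.9) with cubes of side $1/\lceil\Lambda_2\rceil$ and

$$\zeta_Q(t)=\cos\Big(\sum_{j\in\mathbb Z}U_{Qj}\,\phi(\Lambda_1t-j)\Big).$$

Here the $U_{Qj}$ are independent and uniform on $[0,2\pi]$. The function $\phi$ is smooth, equals one on $[0,1]$, and vanishes outside $[-1,2]$. The derivative bounds in (6.6) hold.

At every $t$ the phase is uniform modulo $2\pi$, and values at distance more than $3/\Lambda_1$ are independent. Hence $\int\zeta_Q^2\to\frac12$, $\int\zeta_Q\to0$ and $\int t\zeta_Q\to0$ in probability, as required.

The prior average $\bar\pi$ of the density $\pi_f$ of one observation is the same for $m=M$ and $m=M+1$. For independent draws $f,f'$ from either prior, put

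$$\Xi=\int(\pi_f-\bar\pi)(\pi_{f'}-\bar\pi)/\bar\pi .$$

Relative to $\bar\pi^{\otimes n}$, the likelihood ratio of the mixture has second moment $\boldsymbol E(1+\Xi)^n\le\boldsymbol Ee^{n\Xi}$. Also $\boldsymbol E\Xi=0$.

For fixed $x$, the integral over the response is $O(a^2)$, by the Cauchy–Schwarz inequality and convexity of the $\chi^2$ divergence. So each of the $O(D)$ phase variables changes $\Xi$ by at most $Ca^2/D$. The bounded differences inequality gives

$$\boldsymbol Ee^{n\Xi}\le\exp(Cn^2a^4/D)\le\exp\{C(a/r_n)^4\}\to1 .$$

Both mixtures approach $\bar\pi^{\otimes n}$ in total variation, and hence they approach each other.

**The remaining case.** Now $r_n<n^{-2/k}$. We may assume $\epsilon\le1$. Put $a=r_nn^{-\epsilon/2}$ and $\tau=\epsilon/(8k+24)$. By Lemma 6.1, $I(a)\le n^{-2\epsilon}$.

We use Section 6.4 with $g=g_\xi$ and small $\vartheta$. A Poisson sample of intensity $2np$ has at least $n$ points with probability tending to one. Any $n$ of them, chosen at random, are i.i.d. with the admissible density $p/\int p$. So it suffices to compare the Poisson samples under the ideal laws of Proposition 6.2.

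Choose $t_*$ with $2^{t_*}\asymp n^{-\tau}\ell^2/a$, which tends to infinity. Let $c_{B,i}$ and $w_{B,i}$ be given by Lemma 6.5. The entries of $(a/a_0)c_{B,i}$ have $*$-norm at most

$$Cn^{-\tau}\log^{R+2}n. \tag{6.10}$$

Put $\Omega_B=\mathbf 1\{|\mathbf X_B|\le R\}\sum_{z_i\in B}(1-w_{B,i})$, so that $\Omega_B\le R$. Under any Poisson law with intensity at most $Cn$,

$$\boldsymbol E\Omega_B\le C(n\ell^k)^2t_*^R2^{-kt_*}\le\ell^kN',\qquad N'=n^{(k+2)\tau}N. \tag{6.11}$$

*Suppose first that $\Lambda^2a\le1$.* We compare (6.7) with $u=0$. Since $\ell\Lambda'\to0$, each $B$ meets the support of at most one $\chi_Q$. Under the alternative let $s_B=s_Q$ for that cube, and $s_B=0$ if there is none. Under the null let $s=0$. With $\psi=(x_M-\frac12)\sum_Q\chi_Q$, take

$$\mu_B=-\frac a{a_0}\sum_{z_i\in B}\psi(X_i)\,c_{B,i},\qquad\Sigma_B=0 .$$

Proposition 6.2 applies by (6.10). Under the ideal law the design is independent of the signs, and $\xi_B=s_B\mu_B+\xi_B'$ with independent standard normal $\xi'_B$. Under the alternative,

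$$Y_i=f_0(X_i)+g_{\xi'}(z_i)+\omega_iu(X_i)+\varepsilon_i,\qquad\omega_i=\sum_{B\ni z_i}\chi_B(z_i)(1-w_{B,i}).$$

Under the null the term $\omega_iu(X_i)$ is absent. Revealing $\xi'$ can only increase the divergence, so (6.8) applies.

Under a Poisson law, the variables $\Omega_B$ for disjoint cubes are independent. Each $B$ overlaps a bounded number of others, and each $Q$ meets $O((\ell\Lambda')^{-k})$ cubes. By (6.11), Proposition 6.2(i) and (6.1), the expectation of (6.8) is at most

$$Ca^4\big(N'^2/\Lambda'^k+N'\big)\le Cn^{2(k+2)\tau}I(a)\to0 .$$

*Suppose now that $\Lambda^2a>1$.* Then $\Lambda_1$ is a positive power of $n$. Use (6.9) on the unshifted cubes $B\in\mathcal B$. Let $\zeta_B$ be the centred Gaussian trigonometric polynomial with covariance

$$\kappa_0(t,t')=\frac1{D_1}\sum_{j=1}^{D_1}\cos2\pi j(t-t'),\qquad D_1=\lfloor\Lambda_1/\log n\rfloor .$$

These processes are independent of $(p,\xi)$. We have $\int\zeta_B^2\to1$ in probability, and the projection of $\zeta_B$ on the affine functions has expected squared norm at most $1/D_1$.

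Bernstein's inequality for trigonometric polynomials and a union bound on a grid of $O(D_1)$ points give $\|\zeta_B^{(j)}\|_\infty\le(2\pi D_1)^j\log n$ for $j\le2$ and all $B$, with probability tending to one. Since $a\le Cn^{-\tau}\ell^2$, (6.6) follows.

Put $\kappa(x,x')=\kappa_0(x_{M+1},x'_{M+1})-\kappa_0(x_M,x'_M)$. Then $\kappa(x,x)=0$, $\|\kappa\|_*\le2$ and $\iint\kappa^2\le2/D_1$. Take $\mu_B=0$ for all cubes and $\Sigma_B=0$ for the shifted ones. For the unshifted cubes take

$$\Sigma_B=\frac{a^2}{a_0^2}\sum_{i\ne j}\kappa(X_i,X_j)\,c_{B,i}c_{B,j}^\top .$$

Proposition 6.2 again applies by (6.10). Use $s\equiv1$ for $m=M$ and $s\equiv0$ for $m=M+1$.

Given the design, the two ideal laws of the responses are Gaussian with the same mean. Both covariance matrices are at least $\sigma^2\mathrm{Id}$. They differ only at pairs $i\ne j$ in a common unshifted cube $B$, where the difference is

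$$a^2\chi_B(z_i)\chi_B(z_j)\,\kappa(X_i,X_j)\,(1-w_{B,i}w_{B,j}).$$

The divergence between such laws is at most the squared Frobenius norm of the difference divided by $2\sigma^4$. The weights depend only on the $z$-coordinates, $\kappa$ depends only on the others, and $1-ww'\le(1-w)+(1-w')$. Bounding the intensity by $Cn$ and integrating as in (6.11), we find that the expected divergence is at most

$$Ca^4N'/D_1\le Cn^{(k+3)\tau}I(a)\to0 .$$

Pinsker's inequality completes the proof. □

### 6.6 Proof of Theorem 4.1

For $\lambda=0$, formula (3.2) gives $r_n^2=t_n$.

(i) Suppose that $\mathcal E(t)$ holds for at least one design, since otherwise there is nothing to prove. Fix that design and $m\in\mathcal J$, and let $u$ be the residual of $f$ from $\mathcal L_{\{1,\dots,d\}\setminus\{m\}}$. Then $\partial_mu$ differs from $\partial_mf$ by a constant. The $\psi_{jm}$ are centred, so Bessel's inequality gives $|\partial_mu|\ge\sqrt{v_m^*}$ at some design point.

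By (1.2), $\partial_mu$ is Lipschitz with constant $C\sqrt{v_m^*}$. On a subcube of fixed side it therefore has constant sign and modulus at least $\sqrt{v_m^*}/2$. Integration along $x_m$ gives

$$\Delta_m(f)=\|u\|\ge c\sqrt{v_m^*}.$$

Together with (1.2) and $v_m^*\le C_g$, this shows that $f\in\mathcal F_0(c\sqrt t)$ for some $\Gamma$ depending on $C_g$ and $d$. Now apply Theorem 3.1.

(ii) For $M\ge6$, the case $t=o(1/n)$ follows from the case $t=t_nn^{-\epsilon}$ with small $\epsilon$. In the remaining cases use the priors of Section 6.5 with $\lambda=0$ and $\Delta_n=\sqrt t$. Only the signal (6.7) occurs, and it equals $\pm a(x_M-\frac12)\chi(z)$. The arguments for this signal allow any fixed $p_0$ close to one. Take

$$p_0=1+c_1\big(x_M-\tfrac12\big)\chi(z)$$

with a small $c_1>0$.

Under $p_0$, the covariance of $\chi(z)$ and $x_M$ is $c_1\{\int\chi^2-(\int\chi)^2\}/12>0$. If $\vartheta$ is small enough, it stays above a positive constant for all densities in the priors. Under the alternative, the coefficient of $\psi_{1M}$ therefore gives $v_M^*\ge ca^2\ge t$ with probability tending to one.

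For $j\le k$ we have $\partial_jf=2x_j+o(1)$ under both hypotheses, so $v_j^*\ge c$ with probability tending to one. All $v_m^*$ are bounded, by Bessel's inequality. Finally, $|\partial_j\partial_Mf|\le Ca$ and $\partial_M^2f=0$ under the alternative, while $f$ does not depend on $x_M$ under the null.

So for large $C_g$ the event $\mathcal E(t)$ has probability tending to one under both priors. The two laws of the data are at total variation distance $o(1)$, and the claim follows. □

## References

Aronow, P.M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Chen, H. and Chen, K.W. (1991). Selection of the splined variables and convergence rates in a partial spline model. *Canad. J. Statist.*, **19**, 323–339.

Comminges, L. and Dalalyan, A.S. (2012). Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.*, **40**, 2667–2696.

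Comminges, L. and Dalalyan, A.S. (2013). Minimax testing of a composite null hypothesis defined via a quadratic functional in the model of regression. *Electron. J. Stat.*, **7**, 146–190.

Dalalyan, A.S., Juditsky, A. and Spokoiny, V. (2008). A new algorithm for estimating the effective dimension-reduction subspace. *J. Mach. Learn. Res.*, **9**, 1647–1678.

Dobriban, E., Mukherjee, R., Robins, J.M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Huang, J., Wei, F. and Ma, S. (2012). Semiparametric regression pursuit. *Statist. Sinica*, **22**, 1403–1426.

Ingster, Yu.I. and Suslina, I.A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335–421.

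Samarov, A., Spokoiny, V. and Vial, C. (2005). Component identification and estimation in nonlinear high-dimensional regression models by structural adaptation. *J. Amer. Statist. Assoc.*, **100**, 429–445. Numbering follows WIAS Preprint 828 (2003).

Tropp, J.A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, **12**, 389–434.

Zhang, H.H., Cheng, G. and Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery for partially linear models. *J. Amer. Statist. Assoc.*, **106**, 1099–1112.
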